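# How Short Is a Decision List Machine on Large-Margin Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how short a decision list machine can be on data that a hyperplane separates with margin $\gamma$. The examples are unit vectors of a Hilbert space of unrestricted dimension, and each feature is a half-space whose normal is a linear combination of $k$ training examples. One feature suffices when $k\gamma^2\ge1$. For fixed $k$ and $\gamma$ with $k\gamma^2\le10^{-3}$, we prove that the shortest list consistent with $m$ examples has worst-case size $m^{1-\Theta(k\gamma^2)}$, and that the best worst-case risk of lists with at most $m$ features is $m^{-\Theta(k\gamma^2)}$. Up to the constant in the exponent, this risk is attained by the greedy algorithm of Marchand and Sokolova with a finite penalty. We also prove that, when $k\gamma^2$ is small enough, attaining it requires $\Omega(1/(\gamma\sqrt k))$ alternations. In that regime, the set covering machine is polynomially slower than the decision list machine in the worst case.

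**Keywords:** decision list machines, set covering machines, margin, sparsity, data-dependent features, sample compression

## 1. Introduction

The decision list machine (DLM) of Marchand and Sokolova (2005) builds a decision list (Rivest, 1987) from features that are each described by two or three training examples. It extends the set covering machine (SCM) of Marchand and Shawe-Taylor (2002), which builds a conjunction or a disjunction of such features. In their experiments the DLM is far sparser than the support vector machine (SVM), with comparable accuracy. Their risk bound shows that a short list with few training errors generalizes, but it does not say when such a list exists.

It is natural to ask whether a short list exists whenever the SVM does well. Suppose that $m$ unit vectors are separated with margin $\gamma$. The perceptron then finds a separating half-space whose normal combines at most $1/\gamma^2$ examples (Novikoff, 1962), and this order cannot be improved (Gärtner and Jaggi, 2009; Cotter et al., 2013). A feature of the DLM has far fewer examples at its disposal. Can a list of many such features make up for this, and how long must it be?

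We answer this question for half-spaces whose normals combine $k$ examples. Balls and holes have $k=1$, and the half-spaces of Marchand and Sokolova have $k=2$. The answer is governed by
$$\kappa\stackrel{\rm def}{=}k\gamma^2 .$$
For $\kappa\le10^{-3}$ and $m\ge8$, the size of the shortest consistent list, in the worst case over all dimensions, lies between
$$\frac{m^{1-1000\kappa}}{512\,k\log_2m}\qquad\text{and}\qquad O\!\left(\ln(2/\gamma)\,m^{1-\kappa/500}\right).$$
So a margin always gives a polynomial compression, and in this range it guarantees nothing better. The exponent of the compression grows linearly with $k$. The corresponding worst-case risk, for lists of at most $m$ features, is $m^{-\Theta(\kappa)}$. We have not tried to optimize the constants.

The upper bound comes from the original greedy algorithm. Its penalty parameters were introduced to handle noise, but our analysis uses a finite penalty on noise-free data. The lower bound allows arbitrary real coefficients, thresholds and orderings.

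We also address the question that motivated the DLM, namely whether lists are more useful than conjunctions and disjunctions. With the same features, and for $\kappa\le1/4200$, every SCM learner has worst-case risk at least $m^{-O(\kappa^2)}$. As $\kappa\to0$, this is much slower than the rate of the DLM.

## 2. The Decision List Machine

Inputs are unit vectors of a real Hilbert space, as is the case for any normalized kernel, and labels belong to $\{-1,+1\}$. A training set $S=((x_i,y_i))_{i=1}^m$ has *margin* $\gamma\in(0,1]$ if some unit vector $w$ satisfies $y_i\langle w,x_i\rangle\ge\gamma$ for all $i$. A distribution has margin $\gamma$ if one such $w$ works almost surely. The risk $R(f)$ is the probability that $f$ misclassifies a new example.

A DLM $f$ of size $r$ consists of Boolean features $h_1,\dots,h_r$, outputs $b_1,\dots,b_r$, and a default output $b_{r+1}$. It returns the output of the first true feature, or the default if there is none. An *alternation* is an index $j<r$ with $b_j\ne b_{j+1}$. An SCM is a DLM without alternations. We write $\mathrm{err}(f)$ for the number of training errors.

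We use the algorithm **BuildDLM** of Marchand and Sokolova with both penalties equal to $p>0$. Suppose that a feature is true on $n_+$ positive and $n_-$ negative examples among those not yet covered. Its *usefulness* is
$$\max\{n_+-p\,n_-,\ n_--p\,n_+\}.$$
At each step the algorithm appends a most useful feature, with the output that attains this maximum, and removes the examples that it covers. When it stops, we let the default be the majority label of the uncovered examples.

A feature of usefulness at least $p$ that makes $j$ errors classifies at least $p(j+1)$ new examples correctly. Hence, if every selected feature has usefulness at least $p$, then
$$r+\mathrm{err}(f)\le m/p+(\text{number of errors made by the default}).\tag{1}$$

## 3. Data-Dependent Features

### 3.1 Half-Spaces of Width $k$

A half-space has *width* $k$ if it has the form $\langle u,x\rangle\ge t$ or $\langle u,x\rangle>t$, where $u$ is a linear combination of at most $k$ training inputs and $t$ is real. A DLM has width $k$ if all its features do. Let $L_k(S)$ be the smallest size of a DLM of width $k$ that makes no error on $S$.

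The feature $\langle x_i,x\rangle\ge1$ is true only at $x_i$. Any training error can therefore be corrected by one more feature at the top of the list. So every DLM $f$ of width $k$ and size $r$ satisfies
$$L_k(S)\le r+\mathrm{err}(f).\tag{2}$$

The algorithm needs only finitely many features. Call $u$ *admissible* if $u=\sum_{j=1}^k\lambda_jx_{i_j}$ with $\lambda_j\in\{0,\pm1,\pm2\}$, where indices may be repeated. Let $\mathcal H_k$ consist of the features $\langle u,x\rangle\ge\langle u,x_{i_0}\rangle$ with $u$ admissible and $1\le i_0\le m$. Then $|\mathcal H_k|\le5^km^{k+1}$.

### 3.2 Balls, Holes and Three-Example Half-Spaces

The nonconstant half-spaces of width 1 are balls and holes centred at training examples. For a Gaussian kernel, they are Euclidean balls and holes of the original input space.

The *three-example half-spaces* of Marchand and Sokolova, which go back to Hinton and Revow (1996), have width 2. They have the form $\langle x_a-x_b,x\rangle>\langle x_a-x_b,x_c\rangle$ with $y_a\ne y_b=y_c$. We omit the arbitrarily small offset that those authors add to the threshold.

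A separator with a bias term reduces to our setting. Replacing $x$ by $(x,1)/\sqrt2$ removes the bias, preserves the half-spaces of width $k$, and loses at most a factor 2 in the margin.

## 4. Sample Compression from a Margin

By Equation 1, it suffices to show that a sample with a margin always admits a useful feature.

### 4.1 DLMs of Width $k$

Let $S$ have margin $\gamma$ and size $m\ge2$, and let $\kappa\le1$. Suppose that every feature of $\mathcal H_k$ has usefulness less than $p$ on $S$. We derive a lower bound on $p$. Put
$$v_i=y_ix_i,\qquad l=\lceil k/2\rceil,\qquad\beta=\frac{\ln m}{20},\qquad G(u)=e^{-\beta\|u\|^2/2},\qquad J=1+\lfloor\log_{5/4}(1/\gamma)\rfloor .$$

The plan is to start with a sum of $l$ vectors $v_i$ minus $l$ others, and to change the minus signs one at a time. Our assumption implies that each change reduces the average of $G$ by at most about a factor $p$. The margin implies that all the changes together reduce it by a factor $e^{\Omega(\beta l^2\gamma^2)}$.

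**One change of sign.** Let $u$ be admissible and $s$ real. Each of the sets $\langle u,x\rangle>s$ and $\langle-u,x\rangle>s$ either contains no example or agrees on $S$ with a feature of $\mathcal H_k$. Apply the assumption to the first with output $+1$ and to the second with output $-1$. Adding the two inequalities gives
$$\#\{i:\langle u,v_i\rangle>s\}\le p\,\big(\#\{i:-\langle u,v_i\rangle>s\}+2\big).$$
Let $F$ be a nonempty set of indices and let $M=\max_{i\in F}\langle u,v_i\rangle$. Integrating against $\beta e^{\beta s}ds$ over $(-\infty,M]$ yields
$$\sum_{i\in F}e^{\beta\langle u,v_i\rangle}\le p\Big(\sum_{i=1}^me^{-\beta\langle u,v_i\rangle}+2e^{\beta M}\Big).\tag{3}$$
The inequality of arithmetic and geometric means gives
$$2e^{\beta M}\le\sqrt m\,e^\beta+\frac{e^{-\beta}}{\sqrt m}\sum_{i\in F}e^{2\beta\langle u,v_i\rangle}.$$

Let $\varepsilon=e^{\beta/2}/\sqrt m$, and note that $\varepsilon\le e^{-\beta/2}$. Define the measures
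$$\mu=\frac1m\sum_{i\in F}\delta_{v_i},\qquad\bar\mu=\frac1m\sum_{i\in F}\delta_{-v_i},\qquad\pi=\frac1m\sum_{i=1}^m\delta_{v_i},\qquad\nu=\pi+\varepsilon\delta_0+\frac\varepsilon m\sum_{i\in F}\delta_{-2v_i}.$$
Multiply Equation 3 by $G(u)e^{-\beta/2}/m$. Since $\|v_i\|=1$, the last two inequalities become
$$\int G(u+v)\,d\bar\mu(v)\le p\int G(u+v)\,d\nu(v).$$
Every sum of $2l-1\le k$ atoms of these measures is admissible. We may therefore replace $\bar\mu$ by $\nu$ in $l$ successive steps, and obtain
$$Z\stackrel{\rm def}{=}\int G\,d(\mu^{*l}*\bar\mu^{*l})\ \le\ p^l\int G\,d(\mu^{*l}*\nu^{*l}),\tag{4}$$
where $*$ denotes convolution.

**The choice of $F$.** We work in the span of $w$ and the examples. Let $\xi$ be a centred Gaussian vector in the orthogonal complement of $w$, with covariance $\beta I$ there. Then
$$G(u)=e^{-\beta\langle w,u\rangle^2/2}\,G_0(u),\qquad\text{where}\quad G_0(u)=\mathbf E\,e^{\mathrm i\langle\xi,u\rangle}>0 .$$
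For a finite measure $\chi$, let $\hat\chi=\int e^{\mathrm i\langle\xi,u\rangle}d\chi(u)$ and $\|\chi\|=(\mathbf E|\hat\chi|^{2l})^{1/2l}$. This seminorm is at most the total mass of $\chi$. Moreover,
$$\|\pi\|\ge|\mathbf E\hat\pi|=\frac1m\sum_iG_0(v_i)\ge e^{-\beta/2}\ge\varepsilon,\qquad\text{so}\quad\|\nu\|\le\|\pi\|+2\varepsilon\le3\|\pi\| .$$

Partition the indices into at most $J$ classes, according to the interval $[\sigma,5\sigma/4)$, $\sigma=(5/4)^j\gamma$, that contains $\langle w,v_i\rangle$. By the triangle inequality, some class $F$ has $\|\mu\|\ge\|\pi\|/J$. Fix this class and its $\sigma\ge\gamma$. The mass $q=|F|/m$ of $\mu$ satisfies $q\ge\|\mu\|\ge e^{-\beta/2}/J$.

**The left side of Equation 4.** On the support of $\mu^{*l}*\bar\mu^{*l}$ we have $|\langle w,u\rangle|\le l\sigma/4$, and the integral of $G_0$ against this measure is $\|\mu\|^{2l}$. After division by $q^{2l}$, the measure is the law of a sum of $l$ independent centred vectors, each with mean squared norm at most 2. The first observation, and Jensen's inequality applied to the second, give
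$$Z\ge e^{-\beta l^2\sigma^2/32}\,\|\mu\|^{2l}\qquad\text{and}\qquad Z\ge q^{2l}e^{-\beta l}.\tag{5}$$

**The right side of Equation 4.** Expand $\nu^{*l}$, and consider first the terms in which at most $l/5$ factors come from the atoms $-2v_i$. For these terms,
$$\langle w,u\rangle\ge l\sigma-\frac l5\cdot2\cdot\frac{5\sigma}4=\frac{l\sigma}2 .$$
By the Cauchy–Schwarz inequality, their contribution to the integral is at most
$$e^{-\beta l^2\sigma^2/8}\int G_0\,d(\mu^{*l}*\nu^{*l})=e^{-\beta l^2\sigma^2/8}\,\mathbf E[\hat\mu^l\hat\nu^l]\le e^{-\beta l^2\sigma^2/8}\,\|\mu\|^l(3\|\pi\|)^l .$$
The atoms $-2v_i$ of $\nu$ have total mass at most $\varepsilon\le1$, and its other atoms have total mass at most 2. Since $G\le1$, the remaining terms contribute at most
$$q^l\sum_{j>l/5}\binom lj2^{l-j}\varepsilon^j\le(3q)^l\varepsilon^{l/5}.$$

One of these two contributions is at least $Z/(2p^l)$. If it is the first, then the first bound of Equation 5 gives
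$$p\ge\frac{\|\mu\|}{6\|\pi\|}\,e^{3\beta l\sigma^2/32}\ge\frac{m^{3\kappa/1280}}{6J}.$$
If it is the second, then the second bound gives
$$p\ge\frac{q\,e^{-\beta}\varepsilon^{-1/5}}6\ge\frac{m^{1/10}e^{-8\beta/5}}{6J}=\frac{m^{1/50}}{6J}.$$
In both cases $p\ge m^{\kappa/450}/(6J)$.

**The greedy algorithm.** Now run BuildDLM with $p=m^{\kappa/500}/(6J)$. Suppose that $m'>m^{1-\kappa/500}$ examples are still uncovered. They have margin $\gamma$, and $p<(m')^{\kappa/450}/(6J)$. Applied to these examples, the argument above shows that some feature has usefulness at least $p$. Together with Equations 1 and 2, this proves our first result.

**Theorem 1.** *Let $S$ consist of $m$ unit vectors with margin $\gamma$, and let $\kappa=k\gamma^2\le1$. Run BuildDLM on $\mathcal H_k$ with penalty $m^{\kappa/500}/(6J)$, and stop when at most $m^{1-\kappa/500}$ examples, or examples of only one class, remain uncovered. The resulting DLM $f$, of size $r$, satisfies*
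$$L_k(S)\le r+\mathrm{err}(f)\le7J\,m^{1-\kappa/500}.$$

### 4.2 DLMs with Three-Example Half-Spaces

The three-example half-spaces form only a small part of the features of width 2, so they need their own argument. It is shorter and gives a better constant. Here we assume only that $\|x_i\|\le1$ and $y_i(\langle w,x_i\rangle-t)\ge\gamma$ for some unit vector $w$ and real $t$. Put
$$\theta=\frac{\gamma^2}{1+2\gamma^2},\qquad p=\frac{m^\theta}2,\qquad e^{4\beta}=\frac m{2p^2}=2m^{1-2\theta}.$$

Let $P$ and $N$ be the uncovered positive and negative examples. Suppose that $|P|,|N|\ge m/p$ and that every feature has usefulness less than $p$. For $d=x_a-x_b$ with $x_a\in P$ and $x_b\in N$, and for every real $s$,
$$\#\{x\in P:\langle d,x\rangle>s\}\le p\,\big(\#\{x\in N:\langle d,x\rangle>s\}+1\big).$$
Indeed, if all of $N$ lies above $s$, this follows from $p|N|\ge m$. Otherwise, lower $s$ to the largest value $\langle d,x_c\rangle\le s$ with $x_c\in N$, and apply the assumption to that feature.

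Since $|\langle d,x\rangle|\le2$, integration against $\beta e^{\beta s}ds$ over $(-\infty,2]$ gives
$$\sum_{x\in P}e^{\beta\langle d,x\rangle}\le p\sum_{x\in N}e^{\beta\langle d,x\rangle}+pe^{2\beta}.$$
The left side is at least $(m/p)e^{-2\beta}=2pe^{2\beta}$. Hence $\sum_Pe^{\beta\langle d,x\rangle}\le2p\sum_Ne^{\beta\langle d,x\rangle}$. By symmetry, $\sum_Ne^{-\beta\langle d,x\rangle}\le2p\sum_Pe^{-\beta\langle d,x\rangle}$. Multiply these two inequalities and sum over $d$. With $d$ and $d'$ ranging over all the differences $x_a-x_b$, we get
$$\sum_{d,d'}e^{\beta\langle d,d'\rangle}\le4p^2\sum_{d,d'}e^{-\beta\langle d,d'\rangle}.\tag{6}$$

Let $d_\perp$ be the component of $d$ orthogonal to $w$. Since $\langle w,d\rangle\ge2\gamma$, we have $\langle d,d'\rangle\ge4\gamma^2+\langle d_\perp,d'_\perp\rangle$. Also $\sum_{d,d'}\langle d_\perp,d'_\perp\rangle^j=\|\sum_dd_\perp^{\otimes j}\|^2\ge0$ for every $j$. Expanding the exponentials, we find
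$$\sum e^{\beta\langle d,d'\rangle}\ge e^{4\beta\gamma^2}\sum e^{\beta\langle d_\perp,d'_\perp\rangle}\ge e^{4\beta\gamma^2}\sum e^{-\beta\langle d_\perp,d'_\perp\rangle}\ge e^{8\beta\gamma^2}\sum e^{-\beta\langle d,d'\rangle}.$$
Equation 6 now forces $m^\theta=2p\ge e^{4\beta\gamma^2}=2^{\gamma^2}m^\theta$, which is false. So a feature of usefulness at least $p$ exists, and Equation 1 gives the following.

**Theorem 2.** *Let $S$ consist of $m$ points of the unit ball, separated with margin $\gamma$ by an affine hyperplane. Run BuildDLM on the three-example half-spaces with penalty $p=m^\theta/2$, and stop when some class has fewer than $m/p$ uncovered examples. Then*
$$r+\mathrm{err}(f)\le4\,m^{1-\gamma^2/(1+2\gamma^2)} .$$

### 4.3 The Risk

We pass from size to risk by the sample compression argument of Littlestone and Warmuth (1986). Fix $r$ and a number $j$ of errors, with $(k+1)r+j\le m/2$. There are at most $2(2\cdot5^km^{k+1})^r\,m^j$ ways to specify a DLM over $\mathcal H_k$ and the positions of its errors.

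For each specification, at least $m/2$ examples are independent of the classifier and must be classified correctly. If the risk exceeds $\epsilon$, this has probability at most $e^{-\epsilon m/2}$. A union bound, also over $r$ and $j$, shows that with probability at least $1-\delta$,
$$R(f)=O\!\left(\frac{k\,(r+\mathrm{err}(f)+1)\ln m+\ln(1/\delta)}m\right).$$
This bound is trivial when $(k+1)r+\mathrm{err}(f)>m/2$. We therefore have the following.

**Theorem 3.** *For $\kappa\le1$, $m\ge2$, and any distribution on the unit sphere with margin $\gamma$, the DLM of Theorem 1 satisfies, with probability at least $1-\delta$,*
$$R(f)=O\!\left(Jk\,m^{-\kappa/500}\ln m+\frac{\ln(1/\delta)}m\right).$$

## 5. Lower Bounds for Decision List Machines

Throughout this section, $m\ge8$ and $\kappa\le10^{-3}$.

### 5.1 A Family of Distributions

Let $n=\lceil900\,k\ln m\rceil\le901\,k\ln m$, and let $K\ge1$ be an integer. To draw an example from $D_K$, choose independently:

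- a uniform label $y$;
- a uniform *level* $\rho\in\{1-j/(2K):0\le j<K\}$;
- a uniform index $\omega\in\{1,\dots,2m\}$;
- a standard Gaussian vector $g\in\mathbb R^n$.

If $\|g\|^2>3n/2$, reset $g$ to 0. By Chernoff's bound, this has probability at most $e^{-n/25}\le m^{-36}$. The input is
$$x=\Big(y\gamma,\ \frac{\rho\,g}{\sqrt{2n}},\ c\,\mathbf e_\omega\Big)\in\mathbb R\times\mathbb R^n\times\mathbb R^{2m},$$
where $\mathbf e_\omega$ is a basis vector and $c\ge0$ makes $\|x\|=1$. The first coordinate shows that $D_K$ has margin $\gamma$.

Give the training examples the subscript $i$. Put $z_i=g_i/\sqrt n$, and $B\lambda=\sum_i\lambda_iz_i$ for $\lambda\in\mathbb R^m$. Call $S$ *regular* if no $g_i$ was reset and
$$\tfrac34\|\lambda\|^2\le\|B\lambda\|^2\le\tfrac54\|\lambda\|^2\quad\text{whenever $\lambda$ has at most $2k$ nonzero entries.}\tag{7}$$

For $s\le n$, all singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $s=\min(2k,m)$ and $t^2=6k\ln m$. Then
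$$\frac{\sqrt s+t}{\sqrt n}\le\frac{1+\sqrt6}{30}<\sqrt{5/4}-1 .$$
A union bound over at most $m^{2k}$ supports shows that $S$ is regular with probability at least $1-3/m$.

Fix a regular $S$. With probability at least $1/2$, the index $\omega$ of a new example differs from every $\omega_i$. If, in addition, $g$ is not reset, then
$$2\sqrt n\,\langle x_i,x\rangle=\Phi_i(g,\rho,y)\stackrel{\rm def}{=}\rho\rho_i\langle z_i,g\rangle+\tau yy_i,\qquad\text{where }\tau=2\sqrt n\,\gamma^2 .$$
We regard a DLM as a function of $\Phi\in\mathbb R^m$. With $g$ an unmodified Gaussian vector,
$$R(f)\ge\tfrac12\,\mathbf P\big(f(\Phi(g,\rho,y))\ne y\ \text{ and }\ \|g\|^2\le3n/2\big).\tag{8}$$

### 5.2 The Risk of Unrestricted DLMs

Take $K=1$, so that all levels equal 1. We will use the following fact.

> **(C)** For every set $T$ of at most $k$ indices and every $d\in[-1,1]^T$, there is $\Delta\in\mathbb R^n$ with $\|\Delta\|\le\sqrt{5k}$, with $\langle z_i,\Delta\rangle=d_i$ for $i\in T$, and with $|\langle z_i,\Delta\rangle|\le1/2$ for $i\notin T$.

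This is a version of the dual certificate of Candès and Tao (2005, Lemma 2.2). To fix the constants, we give the standard argument (see Foucart and Rauhut, 2013, Chapter 6).

Split any $\lambda\in\mathbb R^m$ into blocks $\lambda^0,\lambda^1,\dots$ of $k$ entries, in decreasing order of magnitude. Then $\sum_{j\ge1}\|\lambda^j\|\le\|\lambda\|_1/\sqrt k$. Polarizing Equation 7 gives $|\langle B\lambda^0,B\lambda^j\rangle|\le\frac14\|\lambda^0\|\|\lambda^j\|$ for $j\ge1$. Hence
$$\tfrac34\|\lambda^0\|^2\le\|B\lambda^0\|^2\le\|\lambda^0\|\Big(\tfrac{\sqrt5}2\|B\lambda\|+\frac{\|\lambda\|_1}{4\sqrt k}\Big).$$
Since $\|\lambda_T\|_1\le\sqrt k\|\lambda^0\|$, rearranging gives
$$\|\lambda_T\|_1\le\sqrt{5k}\,\|B\lambda\|+\tfrac12\|\lambda_{T^c}\|_1 .$$
The right side is the support function of the compact convex set
$$\{B^\top\Delta+\zeta:\ \|\Delta\|\le\sqrt{5k},\ \zeta_T=0,\ \|\zeta\|_\infty\le1/2\}.$$
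The vector $d$, extended by zeros, has $\langle\lambda,d\rangle\le\|\lambda_T\|_1$ for all $\lambda$. It therefore belongs to this set, which proves (C).

Now let $f$ be a DLM of width $k$ and size $r\le m$. Treat the default as a feature $h_{r+1}$ that is always true. Each $h_j$ depends on a set $T_j$ of at most $k$ coordinates of $\Phi$. For $i\in T_j$, there is a sign $s_{ji}$ such that $h_j$ is nondecreasing in $s_{ji}\Phi_i$.

Apply (C) with $T=T_j$ and $d_i=(3s_{ji}+b_jy_i)/4$, and multiply the resulting vector by $4\tau$. This gives a vector $\Delta_j$ with
$$\|\Delta_j\|\le\eta\stackrel{\rm def}{=}4\tau\sqrt{5k}\le537\,\kappa\sqrt{\ln m}.$$
For every $g$, the difference $\Phi_i(g+\Delta_j,1,-b_j)-\langle z_i,g\rangle$ equals $3\tau s_{ji}$ when $i\in T_j$, and lies in $[-3\tau,3\tau]$ otherwise.

Consider the cube $Q(g)=B^\top g+[-3\tau,3\tau]^m$. Let $j(g)$ be the index of the first feature that is true somewhere on $Q(g)$, and let $A_j=\{g:j(g)=j\}$.

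For $g\in A_j$, the point $\Phi(g+\Delta_j,1,-b_j)$ lies in $Q(g)$, so all features before $h_j$ are false at it. On $T_j$, its coordinates are those of the corner most favourable to $h_j$, so $h_j$ is true at it. The list therefore outputs $b_j$, whereas the label is $-b_j$.

Thus all pairs $(g',y)$ in $(A_j+\Delta_j)\times\{-b_j\}$ are misclassified. These sets are disjoint for different $j$, because they are decided by different features. By the formula for a translated Gaussian and Jensen's inequality,
$$\begin{aligned}\sum_j\mathbf P(g\in A_j+\Delta_j)&=\mathbf E\exp\Big(-\langle g,\Delta_{j(g)}\rangle-\tfrac12\|\Delta_{j(g)}\|^2\Big)\\&\ge\exp\Big(-\mathbf E\max_j\langle g,\Delta_j\rangle-\tfrac12\eta^2\Big)\\&\ge\exp\Big(-\eta\sqrt{2\ln(m+1)}-\tfrac12\eta^2\Big).\end{aligned}$$

For $m\ge8$ and $\kappa\le10^{-3}$, the two terms in the last exponent are at most $785\kappa\ln m$ and $145\kappa\ln m$. Equation 8 gives $R(f)\ge\frac12(\frac12m^{-1000\kappa}-m^{-36})$, and we have proved the following theorem.

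**Theorem 4.** *Let $m\ge8$ and $\kappa=k\gamma^2\le10^{-3}$. With probability at least $1-3/m$ over $m$ examples from the margin-$\gamma$ distribution $D_1$, every DLM $f$ of width $k$ and size at most $m$ satisfies*
$$R(f)\ge\tfrac18\,m^{-1000\kappa}.$$

The proof uses only that each feature is a function of $k$ inner products and is monotone, in either direction, in each of them. So the theorem also covers features that are conjunctions or disjunctions of $k$ balls and holes with distinct centres.

### 5.3 The Size of Consistent DLMs

A short consistent list would have small risk, contrary to Theorem 4. To make this precise, put
$$\epsilon=\frac{m^{-1000\kappa}}{16},\qquad r=\Big\lfloor\frac{\epsilon m}{32k\log_2m}\Big\rfloor,$$
and suppose first that $r\ge1$. Shorter lists can be padded to size $r$ with features that are always false.

There are at most $m^{kr}$ choices for the indices that define the $r$ normals. Fix one choice and condition on these examples. The other $m'\ge m/2$ examples remain independent. Each feature now ranges over the half-spaces of a fixed $k$-dimensional representation of the input, and so induces at most $2N^k$ subsets of any $N$ points. The lists therefore have growth function $\Pi(N)\le2^{r+1}(2N^k)^r$.

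The probability that some member of a class is consistent with $m'$ examples and has risk above $\epsilon$ is at most $2\Pi(2m')2^{-\epsilon m'/2}$ (Blumer et al., 1989). Summing over the choices of indices gives at most
$$2^{kr(2\log_2m+5)-\epsilon m/4}\le2^{-\epsilon m/8}\le2^{-12}.$$

With positive probability, then, $S$ is regular and no such list exists. Theorem 4 gives $L_k(S)>r$ for such an $S$. If instead $r=0$, any sample containing both labels has $L_k(S)>r$. Combining this with Theorem 1 answers the question of the title.

**Theorem 5.** *Let $m\ge8$ and $\kappa=k\gamma^2\le10^{-3}$. As $S$ ranges over samples of $m$ unit vectors with margin $\gamma$, in any dimension,*
$$\frac{m^{1-1000\kappa}}{512\,k\log_2m}\ \le\ \max_SL_k(S)\ \le\ 7J\,m^{1-\kappa/500}.$$

By Equation 2, the lower bound also applies to the size plus the number of errors of any DLM of width $k$. In particular, the order $\gamma^2$ of the gain in the exponent of Theorem 2 is optimal.

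### 5.4 DLMs with Few Alternations

Let $f$ have width $k$, any size, and at most $a$ alternations. Take $K=a+3$ and a regular sample from $D_K$. Assume that
$$\alpha\stackrel{\rm def}{=}(1400K\kappa)^2\le1 .$$

Consider a feature with normal $\sum_i\lambda_ix_i$ and $\lambda\ne0$. Since $\rho_i\ge1/2$, Equation 7 gives $\|\sum_i\lambda_i\rho_iz_i\|\ge\frac{\sqrt3}4\|\lambda\|$. After division by this norm, the feature takes the form
$$\rho\langle\psi,g\rangle+yc\ge t\quad(\text{or}>t),\qquad\text{with}\quad\|\psi\|=1,\quad|c|\le\frac{4\tau\sqrt k}{\sqrt3}\le\eta'\stackrel{\rm def}{=}140\,\kappa\sqrt{\ln m}.$$
Constant features, including the default, have the same form with $c=0$, $t=\pm\infty$ and any $\psi$.

Call a feature *distant* if $t\ge(4K+1)\eta'$. Let $h_*$ be the first feature that is not distant, and let $\psi_*$ be its direction. Fix any $g$ with $\langle\psi_*,g\rangle\ge10K\eta'$. Consider the chain of $K$ examples that share this $g$, have increasing levels, and have alternating labels.

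The feature $h_*$ is true along the whole chain, because its left side is at least $(5K-1)\eta'\ge(4K+1)\eta'$.

If a distant feature is true at one example of the chain, then $\langle\psi,g\rangle\ge4K\eta'$. At the next example, $\rho\langle\psi,g\rangle$ increases by at least $2\eta'$, while $yc$ decreases by at most $2\eta'$. So the feature remains true.

Consequently, the index of the first true feature never increases along the chain. The output of $f$ can then change at most $a+1$ times, counting the default. The label changes $a+2$ times, so some example of the chain is misclassified. Given $g$, that example has probability $1/(2K)$.

A standard normal variable exceeds $s\ge0$ with probability at least $e^{-s^2}/4$, and $(10K\eta')^2=\alpha\ln m$. Equation 8 therefore gives $R(f)\ge\frac1{4K}(\frac14m^{-\alpha}-m^{-36})$. This establishes the last theorem.

**Theorem 6.** *Let $m\ge8$, and suppose that $\alpha=(1400(a+3)k\gamma^2)^2\le1$. With probability at least $1-3/m$ over $m$ examples from the margin-$\gamma$ distribution $D_{a+3}$, every DLM $f$ of width $k$ with at most $a$ alternations, whatever its size, satisfies*
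$$R(f)\ge\frac{m^{-\alpha}}{32(a+3)}.$$

## 6. Comparison with Other Bounds

### 6.1 Comparison with the Set Covering Machine

With $a=0$, Theorem 6 gives a risk of at least $m^{-(4200\kappa)^2}/96$ for every SCM of width $k$, even one that is allowed training errors. On the same distribution, Theorem 3 gives the DLM a risk of order $m^{-\kappa/500}\ln m$ for fixed $k$ and $\gamma$. The DLM is thus polynomially better when $\kappa\le10^{-10}$, and the ratio of the two exponents is unbounded as $\kappa\to0$.

More generally, a learner restricted to $a$ alternations can reach a worst-case exponent of order $\kappa$ only if $a+3=\Omega(\kappa^{-1/2})$.

### 6.2 Comparison with Sparsity and Compression Bounds

The bounds of Gärtner and Jaggi (2009) and Cotter et al. (2013) concern a single half-space, and place the required number of support vectors at order $1/\gamma^2$. Theorem 5 describes what a list can do below that threshold.

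The risk bounds of Marchand and Sokolova (2005), and those of Anthony (2004) for lists of threshold functions, take the size of the list as given. Theorems 1 and 2 bound the size in advance. Compression by nets (Gottlieb et al., 2014) also gives a bound in advance, but it is exponential in the doubling dimension. Our bounds do not involve the dimension.

The averaging of a Gaussian weight through its Fourier transform in Section 4.1 was suggested by Gaussian domination arguments (Fröhlich et al., 1976; Banaszczyk, 1993).

### 6.3 Comparison with Other Lower Bounds for Decision Lists

Turán and Vatan (1997) and Chattopadhyay et al. (2019) bound the size of lists of arbitrary half-spaces by means of monochromatic rectangles. That method cannot apply here, since our target is itself a half-space.

In Section 5.2 we locate the first feature that is not false on a whole cube, and then move inside the cube to make it true. This device comes from Razborov's (1995) proof of the switching lemma, and a related encoding was used for decision lists by Lovett et al. (2020). Those arguments need independent input variables. Our $m$ inner products are determined by $O(k\ln m)$ Gaussian variables and the label, and the dual certificate takes the place of independence.

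The lower bound is specific to lists. Suppose that the perceptron updates whenever $y_i\langle u,x_i\rangle\le1$. It stops after $M\le3/\gamma^2$ updates, and the sign of $\langle u,x_i\rangle$ is then determined by $M$ inner products, each known to within $1/M$. So a decision *tree* of balls with $M^M$ leaves is consistent with $S$, however large $m$ is.

## 7. Conclusion and Open Problems

For small $k\gamma^2$, we have determined, up to the constant in the exponent, how much a margin helps a decision list whose features combine $k$ examples. The worst-case size is $m^{1-\Theta(k\gamma^2)}$, and the worst-case risk for lists of at most $m$ features is $m^{-\Theta(k\gamma^2)}$. The greedy algorithm attains these orders, with its errors corrected as in Equation 2 when consistency is required. Lists with few alternations do not attain this risk.

Several questions remain. The constants in our exponents are far apart, and we do not know the value of $k\gamma^2$, between $10^{-3}$ and 1, at which the worst-case size becomes bounded. Our hard distributions use the linear kernel in a dimension that grows with $m$, and particular kernels may allow shorter lists. We do not know whether $O(1/(\gamma\sqrt k))$ alternations suffice. Finally, our feature set has size exponential in $k$, and it would be useful to find a feature of comparable usefulness in time polynomial in both $m$ and $k$.
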